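# ATTAINABLE ORDERS OF CONTINUITY FOR GENERALISED SMOOTHING SPLINES

Claude

*Autonomous unpublished manuscript*

**Abstract**

A generalised smoothing spline is a vector of $p$ functions, and different linear combinations of them have different smoothness at the data points. Let $\nu_1<\nu_2<\cdots$ be the orders of the derivatives in which such combinations first jump. We show that, on any interval where these orders are constant, $\nu_i\ge 2i$ forces $\nu_{i+1}=\nu_i+1$. Each such $i$ also forces a separate eigenvalue of size $O(\delta^{2\nu_i-4i+3})$ in the covariance of the state noise over a step $\delta$. For every observable model with constant coefficients we determine exactly which sequences of length $p$ can be produced by choosing the noise covariance, and show that the eigenvalue bounds can then be attained. For polynomial splines the only further restriction is that at most $\lceil p/2\rceil$ of the $\nu_i$ are both odd and at least $2i-1$.

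## 1. Introduction

Suppose that observations

$$y_i=\mathbf h^T\mathbf x(t_i)+\varepsilon_i,\qquad 0\le t_1<\dots<t_n\le1, \tag{1.1}$$

are made on a state $\mathbf x(t)\in R^p$ which evolves according to

$$d\mathbf x=M(t)\mathbf x\,dt+\sigma\sqrt\lambda\,d\mathbf w. \tag{1.2}$$

The matrix $M$ is infinitely differentiable, $\sigma$ and $\lambda$ are positive, and the Wiener process $\mathbf w$ has a constant positive semi-definite covariance $V$ per unit time. The errors $\varepsilon_i\sim N(0,\sigma^2)$, the Gaussian vector $\mathbf x(0)$ and $\mathbf w$ are independent. The conditional expectation $\mathbf x(t\,|\,n)$ of the state given the data is the generalised smoothing spline of Osborne and Prvan [7], [8], who built on the formulation of Wecker and Ansley [13]. If $T(t,u)$ is the fundamental matrix of $d\mathbf x/dt=M\mathbf x$, then the noise added to the state in one step has covariance

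$$\Omega(t+\delta,t)=\sigma^2\lambda\int_t^{t+\delta}T(t+\delta,u)VT(t+\delta,u)^T\,du. \tag{1.3}$$

Information filters, such as that of Paige and Saunders [10], invert a square root of this matrix, so its small eigenvalues matter in computation. By the *polynomial model* we mean the case in which $\mathbf h=\mathbf e_1$ and $M$ has ones on the superdiagonal and zeros elsewhere. It gives the usual smoothing spline when $V=\mathbf e_p\mathbf e_p^T$.

Continuity properties for a single source of noise are treated in [6] and [7]. Covariances of any rank were allowed in [8]. It is shown there that if the whole vector $\mathbf x(t\,|\,n)$ has $k$ continuous derivatives, then $k\le\dim\ker V$ and $\Omega$ has an eigenvalue which is $O(\delta^{2k+1})$. Remark 2.3 of that paper points out that other continuity properties can be obtained by varying $\mathbf h$ and $V$. Prvan [11] later lowered the continuity at selected data points, and Osborne and Söderkvist [9] gave examples of severely ill conditioned covariances. It does not seem to have been asked what the complete list of possibilities is, or what each of them costs in conditioning.

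The number $k$ describes only the roughest part of the spline. To describe all of it, put

$$H=\begin{bmatrix}M&V\\0&-M^T\end{bmatrix},\qquad \mathbf v=\begin{bmatrix}0\\ \mathbf h\end{bmatrix}, \tag{1.4}$$

and let $\mathbf g_j(t)$ consist of the first $p$ components of $(H-d/dt)^j\mathbf v$. Thus $\mathbf g_0=0$, $\mathbf g_1=V\mathbf h$ and $\mathbf g_2=(MV-VM^T)\mathbf h$. The *profile* at $t$ is the sequence $\nu_1<\dots<\nu_r$, $r\le p$, of those $j$ for which $\mathbf g_j(t)$ is not in the span of its predecessors.

Where the profile is constant, there are local coordinates for the state in which the $i$th component of the spline has exactly $\nu_i-1$ continuous derivatives, while the last $p-r$ components have no break at all (Remark 2.1). In particular $k=\nu_1-1$. The usual smoothing spline has profile $(p,p+1,\dots,2p-1)$.

Our results are as follows. The first two hold on any open interval on which the profile is constant, and hence everywhere if $M$ is constant.

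(i) The profile obeys the rule

$$\nu_i\ge2i\quad\Longrightarrow\quad i<r\ \text{ and }\ \nu_{i+1}=\nu_i+1. \tag{1.5}$$

(ii) The eigenvalues of $\Omega(t+\delta,t)$ can be numbered so that the $i$th is $O(\delta^{2k_i+1})$, where

$$k_i=\max\{0,\ \nu_i-2i+1\}\quad(i\le r),\qquad k_i=0\quad(i>r). \tag{1.6}$$

The estimate in [8] is the case $i=1$.

(iii) Let $M$ be constant and $(M,\mathbf h)$ observable. Let $\rho$ be the number of distinct real eigenvalues of $M^2$ with odd algebraic multiplicity. Then positive integers $\nu_1<\dots<\nu_p$ form the profile for some $V$ if and only if they satisfy (1.5) and

$$\#\{i:\ \nu_i\text{ is odd and }\nu_i\ge2i-1\}\le(p+\rho)/2. \tag{1.7}$$

Moreover $V$ can be chosen so that every order in (ii) is exact.

Section 2 proves the necessity of (1.5) and (1.7), Section 3 proves (ii), and Section 4 constructs $V$. Section 5 gives examples and counts the possibilities in terms of Catalan numbers.

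Several of the tools are borrowed. Lemma 2.2 adapts the block decomposition of Hankel forms used in partial realisation theory [5]. Lemma 3.1 is the familiar short-time estimate for a controllability Gramian (compare [1], [12]). The construction uses the nilpotent–Jacobian idea from the theory of sign patterns [3], a polynomial model of the kind studied by Fuhrmann [4], and a transversality argument which is standard for Riccati equations [2].

## 2. Smoothness properties

We begin by relating the vectors $\mathbf g_j$ to the spline. Throughout, $I\subset(0,1)$ is an open interval.

LEMMA 2.1. *Let $\mathbf c(t)$ be smooth, with $\mathbf c^T\mathbf g_j=0$ on $I$ for all $j<\nu$. Then $\mathbf c(t)^T\mathbf x(t\,|\,n)$ has $\nu-1$ continuous derivatives on $I$, and its $\nu$th derivative jumps at a data point $t_i\in I$ by*

$$-\lambda\{y_i-\mathbf h^T\mathbf x(t_i\,|\,n)\}\,\mathbf c(t_i)^T\mathbf g_\nu(t_i). \tag{2.1}$$

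PROOF. Put $\mathbf a=\operatorname{var}(\mathbf y)^{-1}(\mathbf y-E\mathbf y)$. Then $\sigma^2a_i=E(\varepsilon_i\,|\,\mathbf y)$ is the residual in (2.1), and

$$\mathbf x(t\,|\,n)=E\mathbf x(t)+\sum_ia_i\operatorname{cov}\{\mathbf x(t),\mathbf x(t_i)\}\mathbf h.$$

Apart from a smooth term, the covariance is $\sigma^2\lambda\int_0^{\min(t,t_i)}T(t,u)VT(t_i,u)^Tdu$. So the smooth piece to the right of $t_i$, less the piece to the left, is $-\sigma^2\lambda a_i\mathbf j(t,t_i)$, where

$$\mathbf j(t,\tau)=\int_\tau^tT(t,u)VT(\tau,u)^T\mathbf h\,du.$$

This is the upper half of $\Psi(t,\tau)\mathbf v$, where $\Psi$ is the fundamental matrix belonging to $H$. Since $\partial\Psi/\partial\tau=-\Psi H(\tau)$, the Taylor series of $\mathbf j$ about $\tau=t$ is $\sum_j\mathbf g_j(t)(t-\tau)^j/j!$. Multiplying by $\mathbf c(t)^T$ gives the result. ∎

REMARK 2.1. The residual in (2.1) is almost surely nonzero. If the profile is constant on $I$, complete $\mathbf g_{\nu_1},\dots,\mathbf g_{\nu_r}$ locally to a smooth basis. The dual basis gives the coordinates described in the introduction, and they can be taken constant if $M$ is. For any smooth $\mathbf c$, the first $j$ with $\mathbf c^T\mathbf g_j\not\equiv0$, if there is one, belongs to the profile.

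It is convenient to draw the profile as a path. Start from $S(0)=0$. For $j=0,1,\dots$, let step $j$ go down, $S(j+1)=S(j)-1$, if $j$ belongs to the profile, and up by one otherwise. The $i$th down step ends at height

$$S(\nu_i+1)=\nu_i-2i+1. \tag{2.2}$$

A *hill* of height $l\ge1$ consists of $l$ up steps from the axis followed by $l$ down steps. Rule (1.5) says precisely that every down step which starts above the axis belongs to a hill.

To study the path we need a field of coefficients. If $M$ is constant, take $\mathbb K=R$ and let $t_0$ be any point. In general, consider the countable ring of functions generated by the rationals and the entries of $\mathbf h,V,M,M',M'',\dots$. The boundary of the zero set of each member is nowhere dense. By Baire's theorem there is a dense set of points $t_0$ such that each member is either nonzero at $t_0$ or identically zero near $t_0$. At such a point the germs of quotients form a field $\mathbb K$ which is closed under differentiation. Evaluation at $t_0$ embeds $\mathbb K$ in $R$, and so preserves the ranks of matrices.

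Let $\mathcal P$ consist of the formal polynomials $f=\sum f_js^j$ over $\mathbb K$, multiplied by the rule $sa=as-a'$ for $a\in\mathbb K$. They act on $\mathbb K^{2p}$ with $s$ acting as $H-d/dt$. Write $\mathcal P_j$ for the polynomials of degree less than $j$, and set

$$\mathcal L=\{f\in\mathcal P:\ \text{the first $p$ components of $f\mathbf v$ vanish}\}.$$

This subspace has codimension at most $p$. Step $j$ of the path at $t_0$ goes up exactly when $\mathcal L$ contains a polynomial of degree $j$. Hence

$$S(j)=2\dim(\mathcal L\cap\mathcal P_j)-j. \tag{2.3}$$

Now introduce the alternating forms

$$\omega((\mathbf x,\mathbf c),(\tilde{\mathbf x},\tilde{\mathbf c}))=\mathbf x^T\tilde{\mathbf c}-\tilde{\mathbf x}^T\mathbf c,\qquad [f,g]=\omega(f\mathbf v,g\mathbf v).$$

The subspace $\mathcal L$ is isotropic, which means that the form vanishes on it. It follows from (1.4) that

$$[sf,g]+[f,sg]=-[f,g]'. \tag{2.4}$$

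If $f\mathbf v=(0,\mathbf c)$, then $sf\mathbf v=(V\mathbf c,-M^T\mathbf c-\mathbf c')$ and $[sf,f]=\mathbf c^TV\mathbf c$. Because $V$ is semi-definite,

$$f\in\mathcal L\quad\Longrightarrow\quad[sf,f]\ge0,\ \text{ with equality only if }sf\in\mathcal L. \tag{2.5}$$

LEMMA 2.2. *The nonnegative integers split into finitely many consecutive blocks $m\le j<m+2d$, the last having $d=\infty$, with the following properties. For each block the form is nondegenerate on $\mathcal P_m$. If $\pi$ is the monic polynomial of degree $m$ orthogonal to $\mathcal P_m$, then, for all monic $g$,*

$$[s^i\pi,g]=\begin{cases}0,&i+\deg g<m+2d-1,\\(-1)^i\theta,&i+\deg g=m+2d-1,\end{cases} \tag{2.6}$$

*where $\theta\ne0$ depends only on the block.*

PROOF. Suppose the form is nondegenerate on $\mathcal P_m$, as it is for $m=0$. Let $m+e$ be the least $j$ with $[\pi,s^j]\ne0$, and call this value of the form $\theta$. Put $e=\infty$ if there is no such $j$. Induction on $i$, using (2.4), gives (2.6) with $e$ in place of $2d-1$.

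If $e$ is finite, then $\theta=[\pi,s^e\pi]=-[s^e\pi,\pi]=-(-1)^e\theta$, so $e=2d-1$ is odd. The polynomials $\pi,\dots,s^{2d-1}\pi$ are orthogonal to $\mathcal P_m$, and their Gram matrix is zero above its antidiagonal and nonzero on it. So the form is nondegenerate on $\mathcal P_{m+2d}$, and we can repeat the argument. The process stops because the form has rank at most $2p$. ∎

For a given block, let $\mathcal R_i$ be the span of $\pi,s\pi,\dots,s^{i-1}\pi$. Then $s\mathcal R_i\subset\mathcal R_{i+1}$, and $\mathcal R_d$ is orthogonal to $\mathcal P_{m+d}$ by (2.6).

LEMMA 2.3. *In a finite block the path stays on or below the axis, except for at most one hill. If there is a hill, of height $l$, then $l\le d$, and $\mathcal L\cap\mathcal R_d$ contains polynomials $f,sf,\dots,s^{l-1}f$, the last being monic of degree $m+d-1$. In the infinite block no down step starts above the axis.*

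PROOF. Let $a$ be the largest integer $a\le d$ with $\mathcal L\cap\mathcal R_a=0$. It is finite because $\mathcal L$ has finite codimension. Projection along $\mathcal R_a$ maps $\mathcal L\cap\mathcal P_{m+a}$ injectively onto an isotropic subspace of $\mathcal P_m$. Such a subspace has dimension at most $m/2$, so (2.3) gives

$$S(m+a)\le-a. \tag{2.7}$$

The first $a$ steps of the block therefore stay on or below the axis.

If $a<d$, then $\mathcal L\cap\mathcal R_{a+1}$ contains a monic $f_0$ of degree $m+a$. Since $\mathcal R_d$ is isotropic, repeated use of (2.5) gives $s^if_0\in\mathcal L$ for $0\le i<d-a$. Thus the next $d-a$ steps go up. This settles the infinite block.

Let $d$ be finite and $a\le i<d$. By (2.6), the element $s^{i-a}f_0$ of $\mathcal L$ has a nonzero product with every polynomial of degree $m+2d-1-i$. As $\mathcal L$ is isotropic, it contains no polynomial of that degree. So the $d-a$ up steps are followed by $d-a$ down steps. These return the path to the height in (2.7), and the remaining $a$ steps cannot take it above the axis.

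The central peak has height $l\le d-2a$. If $l>0$, take $f=s^{d-a-l}f_0$. ∎

THEOREM 2.1. *If the profile is constant on $I$, it satisfies (1.5). If $M$ is constant, it also satisfies (1.7).*

PROOF. The first statement is Lemma 2.3, applied at a suitable $t_0\in I$.

Now let $M$ be constant. By (2.2), the left side of (1.7) counts the down steps which end at an even nonnegative height. It is therefore the sum of $\lceil l/2\rceil$ over the hills. We compare this sum with the number $n_+$ of positive squares of the symmetric form

$$\langle f,g\rangle=[sf(s^2),g(s^2)]=[s\,(fg)(s^2),1],\qquad f,g\in R[z].$$

Replacing $s$ by $-s$ in both arguments reverses the sign of $[\,\cdot\,,\cdot\,]$, by (2.4). So each $\pi$ is even, by uniqueness, say $\pi=\tilde\pi(s^2)$. For a finite block consider the polynomials $z^i\tilde\pi$, $0\le i<d$. By (2.6), those from different blocks are orthogonal. The Gram matrix for one block is zero above the antidiagonal and equal to $-\theta$ on it. Shrinking the entries below the antidiagonal to zero leaves the determinant unchanged, and hence also the inertia. So the block supplies $d/2$ positive squares if $d$ is even, and $(d+1)/2$ if $d$ is odd and $\theta<0$.

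If the block contains a hill, then (2.5), applied to the last polynomial in Lemma 2.3, gives $(-1)^d\theta>0$. The block then supplies $\lceil d/2\rceil\ge\lceil l/2\rceil$ positive squares. Thus $n_+$ is at least the left side of (1.7).

Next put $D(z)=\det(zI-M^2)$. The characteristic polynomial of $H$ is $D(s^2)$, so $\langle\cdot,\cdot\rangle$ is defined on $R[z]/(D)$. It depends only on the product of its arguments, so the primary summands of this ring are orthogonal.

For a real zero $\zeta$ of multiplicity $\mu$, the multiples of $(z-\zeta)^{\lceil\mu/2\rceil}$ form an isotropic subspace of dimension $\lfloor\mu/2\rfloor$ in the summand. This leaves at most $\lceil\mu/2\rceil$ positive squares. For a conjugate pair of multiplicity $\mu$, the summand is isomorphic to $\mathbb C[z]/(z-\zeta)^\mu$. Multiplication by $\sqrt{-1}$ reverses the sign of the form, so there are at most $\mu$ positive squares. Adding gives $n_+\le(p+\rho)/2$. ∎

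REMARK 2.2. Every interval contains one on which the profile is constant. Indeed, on some subinterval the first $q$ of the vectors $(H-d/dt)^j\mathbf v$ are independent and span the next, for some $q\le2p$. They then span all later ones, so only finitely many ranks are involved.

At exceptional points (1.5) can fail. Take $p=2$, $\mathbf h=\mathbf e_1$, $V=\mathbf e_2\mathbf e_2^T$ and $M=(t-\frac12)\mathbf e_1\mathbf e_2^T$. Then $\mathbf j(\frac12,\frac12+u)=(u^5/30,-u^3/3)^T$, and the profile at $\frac12$ is $(3,5)$.

REMARK 2.3. For constant $M$ we have $\sum_j\mathbf g_js^{-j-1}=(sI-M)^{-1}V(sI+M^T)^{-1}\mathbf h$. If $V=\mathbf b\mathbf b^T$, this is a scalar multiple of $(sI-M)^{-1}\mathbf b$, and the profile consists of consecutive integers. Gaps therefore require the covariances of higher rank introduced in [8].

## 3. Conditioning

The small eigenvalues of $\Omega$ are governed by the subspaces

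$$N_j(t)=\{\mathbf c\in R^p:\ VT(t,t+u)^T\mathbf c=O(u^j)\text{ as }u\to0\},\qquad j\ge1.$$

In particular $N_1=\ker V$. In what follows $\sigma$, $\lambda$ and the model are fixed, and $\delta\to0$.

LEMMA 3.1. *The smallest $\dim N_j(t)$ eigenvalues of $\Omega(t+\delta,t)$ are $O(\delta^{2j+1})$. The others are bounded below by a positive multiple of $\delta^{2j-1}$. All are $O(\delta)$.*

PROOF. Congruence by $T(t,t+\delta)=I+O(\delta)$ turns $\Omega$ into the quadratic form

$$\sigma^2\lambda\int_0^\delta\|V^{1/2}T(t,t+u)^T\mathbf c\|^2du.$$

For unit vectors this is $O(\delta)$, and on $N_j$ it is $O(\delta^{2j+1})$. On a complement of $N_j$, the map from $\mathbf c$ to the first $j$ Taylor coefficients of $V^{1/2}T(t,t+u)^T\mathbf c$ is injective. Rescaling $u$ shows that the form is there at least a positive multiple of $\delta^{2j-1}\|\mathbf c\|^2$. The minimax principle completes the proof. ∎

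THEOREM 3.1. *Let the profile be constant on $I$. Then, for $t\in I$ and $j\ge1$,*

$$\dim N_j(t)\ge\#\{i:\ k_i\ge j\}. \tag{3.1}$$

*Consequently the eigenvalues of $\Omega(t+\delta,t)$ can be numbered so that the $i$th is $O(\delta^{2k_i+1})$.*

PROOF. The space $N_j(t)$ is the kernel of a matrix which is continuous in $t$. It is therefore enough to prove (3.1) at the dense set of points $t_0$ used in Section 2. By (2.2), the right side is the sum of $\max\{0,l-j\}$ over the hills.

For each hill take the polynomials $s^if$, $0\le i<l-j$, from Lemma 2.3. Together these have distinct degrees and lie in a space $\mathcal P_m$ on which the form is nondegenerate. So the vectors $s^if\mathbf v$ are independent.

Write one of these vectors as $(0,\mathbf c(t))$. Since $s^{i+1}f,\dots,s^{i+j}f$ also lie in $\mathcal L$,

$$V(M^T+d/dt)^q\mathbf c=0,\qquad 0\le q<j,$$

near $t_0$. The $q$th derivative of $VT(t,u)^T\mathbf c(t)$ with respect to $t$ is $VT(t,u)^T(M^T+d/dt)^q\mathbf c$, and for $q<j$ this vanishes when $t=u$. Hence $VT(t,u)^T\mathbf c(t)=O(|t-u|^j)$ near $(t_0,t_0)$, so $\mathbf c(t_0)\in N_j(t_0)$. This proves (3.1), and Lemma 3.1 gives the rest. ∎

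REMARK 3.1. Under the same hypothesis we have two consequences.

(i) At most $\dim\ker V$ of the orders satisfy $\nu_i\ge2i$. In particular, if $V$ is nonsingular then $\nu_i\le2i-1$ for every $i$. The bound $k\le\dim\ker V$ of [8] is the contribution of the first hill.

(ii) If $V\ne0$, the condition number of $\Omega$ is at least a positive multiple of $\delta^{-2\max k_i}$. So smoothness of unobserved combinations can force ill conditioning even when the fitted signal $\mathbf h^T\mathbf x(t\,|\,n)$ has corners.

## 4. Constructions

The covariance $V$ will be obtained from a tridiagonal polynomial matrix with a prescribed determinant, so we solve that inverse problem first.

A *word* is a sequence of letters $b=1,\dots,N$. Each letter is either a hill, whose size $d_b\ge1$ is its height, or a *dip*, of size $d_b=1$. The size of the word is $p=\sum d_b$. Its *index* $\iota$ is the number of hills of odd height less the number of dips, so $\iota\equiv p\pmod2$.

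A *matrix of the word* is a real symmetric tridiagonal $N\times N$ matrix $Q(z)$ of the following kind. The entries next to the diagonal are nonzero constants. The entry $Q_{bb}$ is a polynomial of degree $d_b$, with leading coefficient $(-1)^{d_b-1}$ for a hill and $-1$ for a dip. Let $\chi(Q)$ be the monic one of $\pm\det Q$.

We call $Q$ *regular* if the map $\chi$, from the matrices of the word to the monic polynomials of degree $p$, has a surjective derivative at $Q$. We call $Q$ *positive* if the principal submatrix $Q_0$ of $Q(0)$ on the dips is positive definite or empty. Both conditions are open.

Let $Q_1,Q_2$ be matrices of two words, and put $D_i=\chi(Q_i)$. Write the last diagonal entry of $Q_1^{-1}$ as $A_1/D_1$, and the first diagonal entry of $Q_2^{-1}$ as $A_2/D_2$. By the three-term recurrence for tridiagonal determinants, $A_i$ and $D_i$ have no common zero. Joining $Q_1$ to $Q_2$ by an off-diagonal entry $\gamma\ne0$ gives a matrix $Q$ of the concatenated word, with

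$$\chi(Q)=D_1D_2-\gamma^2A_1A_2. \tag{4.1}$$

For a zero $\zeta$ of $D=D_1D_2$, let $\mu_i\ge0$ be its multiplicity in $D_i$, and put

$$\mu=\mu_1+\mu_2,\qquad \kappa_\zeta=D^{(\mu)}(\zeta)/\mu!,\qquad c_\zeta=A_1(\zeta)A_2(\zeta)/\kappa_\zeta.$$

LEMMA 4.1. *Let $Q_1,Q_2$ be regular. Suppose that $c_\zeta<0$ at every real zero for which $\mu_1$ and $\mu_2$ are both odd. Then, for small $\gamma>0$, the matrices $Q_i$ can be perturbed, by amounts tending to zero with $\gamma$, so that the joined matrix is regular and has $\chi(Q)=D$.*

PROOF. By regularity, $\chi$ has smooth local right inverses through $Q_1$ and $Q_2$. We may therefore replace $D_i$ by any nearby monic polynomial $\tilde D_i$, with $A_i$ changing smoothly. Put $\gamma=\eta^{p!}$ and $\eta_\zeta=\eta^{2(p!)/\mu}$, where $p=\deg D$, so that $\eta_\zeta^\mu=\gamma^2$. Take

$$\tilde D_i(z)=\prod_\zeta\eta_\zeta^{\mu_i}E_{i\zeta}\Big(\frac{z-\zeta}{\eta_\zeta}\Big). \tag{4.2}$$

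The unknown polynomials $E_{i\zeta}$ are monic of degree $\mu_i$, real for real $\zeta$, and conjugate for conjugate $\zeta$. They contain $p$ real parameters. Expression (4.2) is polynomial in $\eta$, and equals $D_i$ at $\eta=0$.

For $\eta\ne0$, the equation $\chi(Q)=D$ says that the coefficients of $1,u,\dots,u^{\mu-1}$ in $\gamma^{-2}\chi(Q)(\zeta+\eta_\zeta u)$ vanish for every $\zeta$. These are $p$ real equations. By (4.1), the expression extends smoothly to $\eta=0$, where it equals $\kappa_\zeta(E_{1\zeta}E_{2\zeta}-c_\zeta)$. So the limiting equations are

$$E_{1\zeta}(u)E_{2\zeta}(u)=u^\mu+c_\zeta. \tag{4.3}$$

They have a solution with coprime factors. This is trivial if $\mu_1\mu_2=0$. Otherwise $c_\zeta\ne0$, and the right side has simple zeros. For real $\zeta$ the factors can be taken real unless both $\mu_i$ are odd and $c_\zeta>0$, which has been excluded.

Coprimality makes the derivative $(\dot E_1,\dot E_2)\mapsto\dot E_1E_2+E_1\dot E_2$ invertible. The implicit function theorem continues any such solution to small $\eta>0$, with a nonsingular Jacobian. For fixed $\eta>0$ the $p$ coefficients above are an invertible affine function of $\chi(Q)$. Hence $Q$ is regular. ∎

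Write $\rho(D)$ for the number of distinct real zeros of $D$ with odd multiplicity.

LEMMA 4.2. *Let $D$ be real and monic of degree $p$. Every word of size $p$ with $0\le\iota\le\rho(D)$ has a positive regular matrix with $\chi(Q)=D$.*

PROOF. We use induction on the number of letters. A single letter must be a hill, and then $Q=\pm D$ will do.

Suppose first that the word can be cut into two nonempty words with indices $\iota_1,\iota_2\ge0$ and sizes $p_1,p_2$. Choose $\rho_i\equiv p_i\pmod2$ with $\iota_i\le\rho_i\le p_i$ and $\rho_1+\rho_2=\rho(D)$. Now $D$ is a product of $\rho(D)$ distinct linear factors and of quadratics which are nonnegative on the real line. Give $\rho_i$ of the linear factors and $(p_i-\rho_i)/2$ of the quadratics to $D_i$. Then $\rho(D_i)=\rho_i$, and no real zero has odd multiplicity in both. Apply the induction hypothesis and Lemma 4.1. Positivity persists for small $\gamma$.

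Suppose next that there is no such cut. The indices of the proper nonempty initial segments then avoid $[0,\iota]$, and each letter changes the index by at most one. So either all these indices are negative, or all exceed $\iota$. In both cases $\iota=0$. The first letter is a dip in the first case, and the last letter is a dip in the second. Reversing the word if necessary, assume that the last letter is a dip. The preceding word has index $1$ and odd size $p-1$.

We first treat $D=z^p$. By induction the preceding word has a positive regular matrix $Q_1$ with $D_1=z^{p-1}$. The diagonal of $Q_1(z)$ dominates for large $|z|$, so the number of its positive eigenvalues rises by the index, $1$, as $z$ passes from $-\infty$ to $\infty$. The matrix is singular only at $z=0$. Its kernel there is spanned by one vector, whose last component is nonzero. Thus the last diagonal entry of $Q_1^{-1}$ tends to $+\infty$ as $z\downarrow0$, which means that $A_1(0)>0$.

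For the dip take the regular matrix $Q_2=-z$. Then $A_2=-1$, so $c_0<0$ and Lemma 4.1 applies. In (4.3) choose the second factor to be $u-|c_0|^{1/p}$. The last diagonal entry of $Q(0)$ is then $\gamma^{2/p}(|c_0|^{1/p}+o(1))$. Eliminating the other dips changes it by only $O(\gamma^2)$. Since $p\ge2$, the matrix $Q$ is positive for small $\gamma$.

By regularity, every monic polynomial near $z^p$ also comes from a positive regular matrix. For general $D$ and small $\eta>0$, take such a matrix $Q$ for $\eta^pD(z/\eta)$. Then $\Delta Q(\eta z)\Delta$, with $\Delta=\operatorname{diag}\{\eta^{-d_b/2}\}$, is the required matrix for $D$. ∎

THEOREM 4.1. *Let $M$ be constant and $(M,\mathbf h)$ observable. Positive integers $\nu_1<\dots<\nu_p$ form the profile for some positive semi-definite $V$ if and only if they satisfy (1.5), with $r=p$, and (1.7). In that case $V$ can be chosen so that the eigenvalues of $\Omega(t+\delta,t)$ have the exact orders $\delta^{2k_i+1}$, $i=1,\dots,p$.*

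PROOF. Necessity is Theorem 2.1. Sufficiency is proved in five steps.

(a) *The word.* By (1.5), $\nu_p\le2p-1$. So the first $2p$ steps of the path consist of hills and of excursions below the axis, and they begin with a hill. Form a word by keeping the hills and replacing each excursion of $2l$ steps below the axis by $l$ dips. Its index is twice the left side of (1.7), less $p$, and so is at most $\rho$.

If the index is negative, convert dips into hills of height $1$, one at a time, until it is $0$ or $1$. It is still at most $\rho$, since $\rho\equiv p\pmod2$. Lemma 4.2 now supplies a positive $Q$ with $\chi(Q)=D=\det(zI-M^2)$. We note that, as $z\to\infty$,

$$(Q^{-1})_{bb}\sim1/Q_{bb},\qquad(Q^{-1})_{bc}=O(z^{-d_b-d_c})\quad(b\ne c). \tag{4.4}$$

(b) *The phase space.* Let $W=R[s]^N/Q(s^2)R[s]^N$. It has dimension $2p$ and basis $s^i\mathbf e_b$, $0\le i<2d_b$. Order this basis by $b$ and then by $i$, and number it from $0$ to $2p-1$ like the steps of the path.

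For $b<N$, the element $s^{2d_b}\mathbf e_b$ is a nonzero multiple of $\mathbf e_{b+1}$ plus earlier basis vectors. So the first $j$ basis vectors have the same span as $\mathbf e_1,s\mathbf e_1,\dots,s^{j-1}\mathbf e_1$. In particular $W\cong R[s]/(D(s^2))$, with generator $\mathbf e_1$.

Define $\omega(f,g)$ to be the coefficient of $s^{-1}$ in the expansion at infinity of

$$f(s)^TQ(s^2)^{-1}g(-s).$$

This is a well defined alternating form on $W$, and $\omega(sf,g)=-\omega(f,sg)$. By (4.4), basis vectors belonging to different letters are orthogonal. Also $\omega(s^i\mathbf e_b,s^j\mathbf e_b)$ is zero for $i+j<2d_b-1$ and is $\pm1$ for $i+j=2d_b-1$. So $\omega$ is nondegenerate.

(c) *An isotropic subspace.* We choose $p$ mutually orthogonal vectors whose last nonzero coordinates occur exactly at the up steps. For each hill of the original path take $s^i\mathbf e_b$, $0\le i<d_b$.

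Each remaining letter covers two steps of an excursion below the axis. Let $\tau>0$ be small. Put $\mathbf u_b=s\mathbf e_b$ if the letter is a dip, and $\mathbf u_b=\mathbf e_b+\tau s\mathbf e_b$ if it was converted. Let $\mathbf z_b$ be the multiple of $\mathbf e_b$ with $\omega(\mathbf u_b,\mathbf z_b)=1$, so that $\mathbf z_b=O(1/\tau)$.

According to its two steps, each such letter has type down–down, up–up, up–down or down–up. Match each down–down letter with a later up–up letter, as one matches brackets. An up–down letter starts at height at most $-2$, so it lies inside some matched pair. Assign it to one such pair. A pair and the letters assigned to it, taken in their natural order, form a chain. Each down–up letter forms a chain by itself. Write $c\sim b$ if $b$ and $c$ are neighbours in a chain, and take the vectors

$$\mathbf f_b=\mathbf u_b+\tau^2\sum_{c\sim b}\mathbf z_c.$$

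They are mutually orthogonal because $\sim$ is symmetric. The last nonzero coordinate of $\mathbf f_b$ is at $\mathbf e_c$ if $b$ has a successor $c$ in its chain, and at $s\mathbf e_b$ otherwise. These positions are exactly the up steps of the chain.

Let $L$ be the span of all the chosen vectors. It is isotropic of dimension $p$, and so is its own orthogonal complement. It contains $\mathbf e_1$, and

$$s^j\mathbf e_1\in L+\operatorname{span}\{\mathbf e_1,\dots,s^{j-1}\mathbf e_1\}\quad\Longleftrightarrow\quad\text{step $j$ goes up}. \tag{4.5}$$

(d) *Positivity.* Consider the symmetric form $B(f,g)=\omega(sf,g)$ on $L$. Its kernel is $\{f\in L:sf\in L\}$, and this contains

$$K=\operatorname{span}\{s^i\mathbf e_b:\ 0\le i<d_b-1\}.$$

One further chosen vector remains for each letter. As $\tau\to0$ it tends to $s^{d_b-1}\mathbf e_b$ for a hill of the word, and to $s\mathbf e_b$ for a dip. By (4.4), the limiting vectors for the hills are orthonormal for $B$, and orthogonal to those for the dips.

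Taking a Schur complement, the principal submatrix of $Q^{-1}$ on the dips is

$$\{-zI+Q_0+O(z^{-1})\}^{-1}=-z^{-1}I-z^{-2}Q_0+O(z^{-3}).$$

So the limiting Gram matrix for the dips is $Q_0$, which is positive definite. Hence we can fix $\tau>0$ so small that $B$ is positive semi-definite on $L$, with kernel exactly $K$.

(e) *Return to the model.* Put $\phi(s)=\det(sI-M)$, so that $D(s^2)=\pm\phi(s)\phi(-s)$. The subspace $X=\phi(-s)W$ has dimension $p$ and is invariant under $s$. It is isotropic, because

$$\omega(\phi(-s)f,\phi(-s)g)=\omega(\phi(s)\phi(-s)f,g)=0.$$

If $f\in X\cap L$, then $B(f,f)=0$. So $f\in K$ and $sf\in X\cap L$. Thus $X\cap L$ is an invariant subspace of $K$. But repeated multiplication by $s$ takes every nonzero element of $K$ out of $K$. It follows that $W=X\oplus L$.

The quotient $W/X$ is generated by $\mathbf e_1$ and is isomorphic to $R[s]/(\phi(-s))$. By observability, $\mathbf h$ is a cyclic vector for $-M^T$, whose characteristic polynomial is $\pm\phi(-s)$. We can therefore identify $L\cong W/X$ with $R^p$ so that $\mathbf e_1$ becomes $\mathbf h$ and the induced action of $s$ becomes $-M^T$. Identify $X$ with $R^p$ by requiring $\omega(\mathbf x,\mathbf c)=\mathbf x^T\mathbf c$ for $\mathbf x\in X$, $\mathbf c\in L$.

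Since $\omega(sf,g)=-\omega(f,sg)$, multiplication by $s$ now has the matrix $H$ of (1.4), where $V$ is the matrix of $B$. The generator $\mathbf e_1$ is $\mathbf v$. By (4.5), the profile is $\nu_1,\dots,\nu_p$.

Finally, $N_j$ consists of the $\mathbf c$ with $V(M^T)^i\mathbf c=0$ for $i<j$. These are the $f$ with $f,sf,\dots,s^{j-1}f\in K$, so

$$N_j=\operatorname{span}\{s^i\mathbf e_b:\ 0\le i<d_b-j\}.$$

Equality therefore holds in (3.1) for every $j$, and Lemma 3.1 gives the exact orders. ∎

## 5. Examples and counts

For the polynomial model the list can be given for every length.

COROLLARY 5.1. *In the polynomial model, positive integers $\nu_1<\dots<\nu_r$, $1\le r\le p$, form the profile for some $V$ if and only if (1.5) holds and at most $\lceil r/2\rceil$ of the $\nu_i$ are both odd and at least $2i-1$.*

PROOF. Given $V\ne0$, let $q$ be the largest index with $V_{qq}>0$. Then $V$ vanishes outside its leading $q\times q$ submatrix, and the $\mathbf g_j$ are those of the polynomial model of dimension $q$. For $1\le i\le q$, the last nonzero component of $\mathbf g_{2q-i}$ is the $i$th, which equals $\pm V_{qq}$. So the profile has length $q$. Now apply Theorem 4.1 in dimension $r$, where $\rho$ is $0$ or $1$ according as $r$ is even or odd. ∎

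Let $C_p=\frac1{p+1}\binom{2p}p$ denote the Catalan numbers.

COROLLARY 5.2. *Let $M$ be constant, with $p$ real eigenvalues of distinct moduli, and let $(M,\mathbf h)$ be observable. Then every sequence of length $p$ allowed by (1.5) is attained. There are*

$$C_{p+1}-C_p=1,\ 3,\ 9,\ 28,\ 90,\dots$$

*such profiles. Exactly $C_p$ of them can be attained with the condition number of $\Omega$ bounded as $\delta\to0$.*

PROOF. Here $\rho=p$, so (1.7) imposes nothing. We count sequences of hills and of excursions below the axis which begin with a hill, letting $x$ mark each down step. Put $C=\sum C_px^p$, so that $C=1+xC^2$. The excursions have generating function $xC$, and the hills have $P=x/(1-x)$. The required generating function is

$$\frac{P}{1-P-xC}=xC^3=C^2-C,$$

whose coefficient of $x^p$ is $C_{p+1}-C_p$.

By Theorems 3.1 and 4.1, a bounded condition number is possible exactly when all $k_i=0$, that is, when all hills have height $1$. Taking $P=x$ gives the generating function $C-1$. ∎

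As an illustration, take the polynomial model with $p=3$ and

$$V=\begin{bmatrix}a&0&b\\0&c&d\\b&d&e\end{bmatrix},\qquad\text{so that}\qquad[\mathbf g_1,\dots,\mathbf g_5]=\begin{bmatrix}a&0&2b-c&0&e\\0&b-c&0&e&0\\b&-d&e&0&0\end{bmatrix}.$$

Table 1 covers all ten triples from $\{1,\dots,5\}$. Each profile can be checked from this matrix.

TABLE 1. Profiles in the polynomial model with $p=3$

| Profile | $(a,b,c,d,e)$ | Orders of the eigenvalues of $\Omega$ |
|---|---|---|
| (1, 2, 3) | (1, 0, 1, 0, 1) | $\delta,\ \delta,\ \delta$ |
| (1, 2, 4) | (1, 1, 1, 1, 3) | $\delta,\ \delta,\ \delta$ |
| (1, 2, 5) | (3, 2, 1, 0, 2) | $\delta,\ \delta,\ \delta$ |
| (1, 3, 4) | (2, 1, 1, 0, 1) | $\delta,\ \delta,\ \delta$ |
| (1, 3, 5) | excluded by (1.7) | |
| (1, 4, 5) | (1, 1, 1, 0, 1) | $\delta,\ \delta,\ \delta^3$ |
| (2, 3, 4) | (0, 0, 1, 1, 2) | $\delta,\ \delta,\ \delta^3$ |
| (2, 3, 5) | (0, 0, 1, 0, 1) | $\delta,\ \delta,\ \delta^3$ |
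| (2, 4, 5) | excluded by (1.5) | |
| (3, 4, 5) | (0, 0, 0, 0, 1) | $\delta,\ \delta^3,\ \delta^5$ |

The row $(2,3,5)$ is the example in Remark 2.3 of [8]. By (2.1), its signal $x_1(t\,|\,n)$ has two continuous derivatives, one fewer than is stated there, while $x_1+x_3$ has four. In the row $(1,2,5)$, the combination $2x_1-3x_3$ is as smooth as the usual quintic spline, although $\Omega$ is well conditioned. In the row $(1,4,5)$ the signal has corners, yet by Theorem 3.1 no model with this profile has a well conditioned $\Omega$.

Thus the conditioning forced by a smoothness requirement depends on the whole profile. The $i$th order can be as large as $2i-1$ without forcing a small eigenvalue, and each further derivative costs a factor $\delta^2$ in one eigenvalue of $\Omega$.
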